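\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FT}{\mathcal{FT}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Rec}{\mathsf{Recover}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\Slice}{\mathsf{Slice}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
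\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Separating Agnostic Private Learning from Online Learning \\ without One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun (NeurIPS 2020) used one-way functions to exhibit a class over $\bits^d$ that has a polynomial-time differentially private learner in the realizable PAC model but no polynomial-time online learner. We prove a stronger separation from a weaker assumption. Our class is privately learnable in polynomial time even \emph{agnostically and properly}, and its online hardness needs only a \emph{hitting set generator}. The private learner takes $O(d^{\gamma})$ samples under pure privacy, for any fixed $\gamma > 0$, and $\tilde{O}(\log^* d)$ samples under approximate privacy.

The last bound is nearly the best possible for any such separation: we show that every efficient approximate-private learner using $o(\log^* d)$ samples yields an efficient online learner. These results answer the questions on agnostic and on approximate-private learners raised by Gonen, Hazan, and Moran (NeurIPS 2019) and by Bun.
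\end{abstract}

\section{Introduction}

A classifier trained on personal records can disclose those records. Differential privacy~\cite{DMNS06} limits such disclosure, and the private PAC model of Kasiviswanathan et al.~\cite{KLNRS11} asks which concept classes remain learnable under this limit. When running time is ignored, the answer is known. A class is learnable with approximate privacy exactly when it is learnable in Littlestone's online model~\cite{Lit88, ALMM19, BLM20}.

Neel, Roth, and Wu~\cite{NRW19} asked whether an \emph{efficient} private learner implies an \emph{efficient} online learner. Gonen, Hazan, and Moran~\cite{GHM19} gave a reduction for pure-private learners. Its running time is exponential in their sample complexity, so over $\bits^d$ it is efficient for learners that use $O(\log d)$ samples. Bun showed, using Blum's class of one-way sequences~\cite{Blu94}, that the general answer is negative.

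\begin{theorem}[Informal~\cite{Bun20}] \label{thm:bun}
If one-way functions exist, then some class over $\bits^d$ has a polynomial-time private learner in the realizable PAC model and has no efficient online learner. The private learner uses $O(\sqrt{d})$ samples under pure privacy and $\tilde{O}((\log^* d)^{1.5})$ samples under approximate privacy.
\end{theorem}

Kalavasis, Karbasi, Velegkas, and Zhou~\cite{KKVZ24} later gave a replicable learner for the same class. Their separation is also in the realizable setting and also assumes one-way functions. Bun, Cohen, and Desai~\cite{BCD24} separated private from online learning in the opposite direction, under assumptions comparable to indistinguishability obfuscation.

Theorem~\ref{thm:bun} leaves room for a reduction that starts from a stronger private learner. Both~\cite{GHM19} and~\cite{Bun20} ask whether an efficient \emph{agnostic} private learner gives an efficient agnostic online learner. The theorem also says nothing if one-way functions do not exist. Our main result addresses both points.

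\begin{theorem}[Informal; see Proposition~\ref{prop:hard} and Theorem~\ref{thm:learner}] \label{thm:main}
Assume that a hitting set generator exists, and fix $\gamma > 0$. There is a class over $\bits^d$ with the following properties.
\begin{enumerate}
	\item It has a polynomial-time, proper, agnostic private learner that uses $O(d^\gamma)$ samples under pure privacy, and one that uses $\tilde{O}(\log^* d)$ samples under approximate privacy.
	\item For every polynomial $T$, every polynomial-time online learner can be forced, for infinitely many $d$, to make at least $T/2 - 1$ expected mistakes on a realizable sequence of length $T$.
\end{enumerate}
\end{theorem}

Thus an efficient agnostic private learner does not imply even a realizable efficient online learner.

A hitting set generator is an efficient length-increasing map whose range meets every dense set recognized by a small circuit (Definition~\ref{def:hsg}). One-way functions secure against circuits give such a map~\cite{HILL99}. So does the absence of natural proofs~\cite{RR97} against $n$-input circuits of size $2^{n/2}$, through the map that sends a circuit to its truth table. By work of Hirahara~\cite{Hir18}, this in turn follows from the \emph{worst-case} hardness of approximating minimum circuit size within a sufficiently large factor. Relative to an oracle of Hirahara and Nanashima~\cite{HN22}, hitting set generators exist and one-way functions do not.

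The exponent $1.5$ of Theorem~\ref{thm:bun} disappears from Theorem~\ref{thm:main} because we use the interior point algorithm of Cohen et al.~\cite{CLNSS23}. Our second result shows that the remaining $\log^* d$ cannot be removed, whatever the class and whatever the hardness assumption.

\begin{theorem}[Informal; see Theorem~\ref{thm:reduction}] \label{thm:converse}
There is a constant $c > 0$ such that every polynomial-time approximate-private PAC learner over $\bits^d$ using at most $c \log^* d$ samples can be converted into a randomized polynomial-time online learner that makes at most $d$ mistakes with high probability.
\end{theorem}

The conversion is black-box and works over any domain. In particular, it applies to \emph{uniform} learners, whose sample complexity does not depend on the dimension or the target. Whether those can be converted under approximate privacy was also left open in~\cite{GHM19, Bun20}. Finally, we locate the corresponding boundary for pure privacy. Assuming exponentially secure pseudorandom generators, the separation holds with any $\omega(\log d)$ number of samples (Theorem~\ref{thm:pure}), matching the reduction of~\cite{GHM19}.

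\paragraph{Proof idea of Theorem~\ref{thm:main}.} Blum's construction can be viewed as follows. Labels sit at the leaves of a Goldreich--Goldwasser--Micali tree~\cite{GGM86}, and each example reveals the seeds of all subtrees to its left. An online adversary sweeps from left to right, so the next label is always hidden. A PAC learner reads almost everything it needs from the rightmost positive example.

This construction feeds the outputs of a generator back in as seeds, which is not known to be safe for a hitting set generator. Minimax duality does give a seed distribution $\mu$ under which the output is pseudorandom, but $\mu$ may be neither samplable nor recognizable. We therefore let each example contain a \emph{shift} at every node, which the adversary uses to move the seed to a fresh draw from $\mu$. Now each node has exponentially many children, and a distribution spread over them threatens to defeat the PAC learner too.

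To prevent this, we make the secret at a node a \emph{line}, and require an example that uses shift $z$ to display the value of the line at $z$. The online adversary uses one shift per node, and the single point it displays is independent of the seed. A distribution that uses two shifts gives away the line, and with it the whole subtree. This is Shamir's secret sharing~\cite{Sha79}, used in the way that electronic cash schemes expose double spending~\cite{CFN88}.

In the resulting class, any two positive examples determine a canonical piece of the target. A few interior point computations select a piece that is determined by many disjoint pairs and covers most of the sample. Selecting a depth first and a path second is an idea that also appears in~\cite{KLMNS20, Yan25}. The same structure lets us list all labelings of a sample in polynomial time. This makes the relabeling technique of~\cite{BNS15, ABMS20} efficient, and gives the agnostic learner.

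\section{Preliminaries}

A concept class is a sequence $\cC = \{\cC_d\}$, where $\cC_d$ is a set of functions $c : \bits^d \to \bits$. The concepts we construct have descriptions of length $O(d)$ and can be evaluated in time $\poly(d)$. We write $\tow(0) = 1$ and $\tow(j+1) = 2^{\tow(j)}$, so that $\log^* \tow(j) = j$. A draw from a standard noise distribution, or from an explicitly listed finite distribution, counts as one computational step.

\subsection{PAC Learning}

For a distribution $\cD$ on labeled examples, let $\loss_\cD(h) = \Pr_{(x,b) \sim \cD}[h(x) \ne b]$. An algorithm is an \emph{agnostic $(\alpha, \beta)$-learner} for $\cC_d$ with $n$ samples if, for every $\cD$, given $n$ independent draws from $\cD$ it outputs with probability at least $1 - \beta$ a hypothesis $h$ satisfying
\[\loss_\cD(h) \le \min_{c \in \cC_d} \loss_\cD(c) + \alpha.\]
It is an \emph{$(\alpha, \beta)$-PAC learner} if this holds for all \emph{realizable} $\cD$, meaning those for which the minimum is zero. It is \emph{proper} if $h$ always belongs to $\cC_d$. It is \emph{efficient} if both the algorithm and $h$ run in polynomial time.

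We use two standard facts about classes of constant VC dimension (see, e.g.,~\cite{AB99, BEHW89}). Let $\alpha, \beta \le 1/2$. With $O(\log(1/\beta)/\alpha^2)$ samples, every concept has empirical loss within $\alpha$ of its population loss. With $O(\log(1/\alpha\beta)/\alpha)$ samples, every concept of population loss above $\alpha$ has empirical loss above $\alpha/2$. Each statement holds with probability at least $1 - \beta$.

\subsection{Online Learning}

An adversary fixes $c \in \cC_d$. In each round it presents a point $x$, the learner predicts a bit, and $c(x)$ is revealed. Following~\cite{Bun20}, an \emph{efficient no-regret learner} is given a horizon $T$, spends $\poly(d, T)$ time per round, and makes at most $\poly(d) \cdot T^{1-\nu}$ expected mistakes for some constant $\nu > 0$. Efficient mistake-bound learners meet this requirement, as do efficient agnostic online learners with regret $\poly(d) \cdot T^{1-\nu}$. Our lower bounds therefore apply to both.

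\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
Two datasets of equal size are \emph{neighbors} if they differ in at most one entry. An algorithm $A$ is \emph{$(\eps, \delta)$-differentially private} if $\Pr[A(S) \in E] \le e^\eps \Pr[A(S') \in E] + \delta$ for all neighbors $S, S'$ and all events $E$. The guarantee is \emph{pure} if $\delta = 0$ and \emph{approximate} otherwise.
\end{definition}

A private learner must satisfy this definition on all datasets, realizable or not.

\subsection{Hitting Set Generators}

\begin{definition} \label{def:hsg}
A \emph{hitting set generator} is a polynomial-time function $H$ with $|H(w)| = 16|w|$ and the following property. For every polynomial $p$ there are infinitely many $\lambda$ such that every circuit of size $p(\lambda)$ accepting at least half of $\bits^{16\lambda}$ accepts $H(w)$ for some $w \in \bits^\lambda$.
\end{definition}

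We use the assumption only through the next lemma. Its proof is a standard minimax argument, in the style of~\cite{LY94, Imp95}, and appears in Appendix~\ref{app:minimax}.

\begin{lemma} \label{lem:minimax}
If a hitting set generator exists, then there is a polynomial-time function $G : \bits^\kappa \to \bits^{4\kappa}$, defined for even $\kappa$, with the following property. For every polynomial $p$ there are infinitely many even $\kappa$ and distributions $\mu$ on $\bits^\kappa$ such that no circuit of size $p(\kappa)$ distinguishes $G(\mu)$ from uniform with advantage greater than $1/p(\kappa)$.
\end{lemma}

\section{Learnability of Fork Trees}

\subsection{Fork Trees} \label{sec:class}

Fix integers $\kappa, k \ge 1$ and identify $\bits^\kappa$ with the field $\F$ of order $2^\kappa$. A \emph{line} is a pair $\ell = (a, a') \in \F^2$, viewed as the function $\ell(z) = az + a'$. We regard a function $G : \bits^\kappa \to \bits^{4\kappa}$ as mapping a seed $w \in \F$ to two lines $G_0(w), G_1(w)$.

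A \emph{step} is a pair $(z, \sigma) \in \F \times \bits$. We call $z$ its \emph{shift} and $\sigma$ its \emph{turn}, with $0$ meaning left and $1$ meaning right. An \emph{address} is a sequence of at most $k$ steps, and a \emph{leaf} is an address with exactly $k$ steps. Leaves are ordered lexicographically, with the shift compared before the turn in each step.

A \emph{block} is a tuple $(z, \sigma, \tau, \eta)$ consisting of a step, a value $\tau \in \F$, and a line $\eta$. A \emph{word} $q$ is a sequence of at most $k$ blocks, and $\addr(q)$ is its sequence of steps. An \emph{example} is a word with exactly $k$ blocks.

A \emph{key} is a pair $g = (q, \ell)$, where $q$ is a word and $\ell$ is a line or the symbol $\bot$. Its address is $\addr(q)$. When $q$ has $k$ blocks and $\ell \ne \bot$, only the first bit of $\ell$ is retained, so the key is $(q, 0)$ or $(q, 1)$. The \emph{empty key} is $(\emptyset, \bot)$. If $q$ has fewer than $k$ blocks and $\ell = (a, a')$, we can advance the key by any step:
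\begin{equation} \label{eq:next}
\Next\big((q, \ell), (z, \sigma)\big) = \Big(q \circ \big(z,\ \sigma,\ \ell(z),\ \sigma \cdot G_0(z + a)\big),\ \ G_\sigma(z + a)\Big).
\end{equation}
The new block displays one point of $\ell$. At a right turn it also displays the line of the left sibling.

The \emph{anchors} of a key $g = (q, \ell)$ are
\begin{itemize}
	\item the key $g$ itself, if $\ell \ne \bot$, and
	\item the key $(q' \circ (z, 0, \tau, 0),\ \eta)$ for each prefix of $q$ of the form $q' \circ (z, 1, \tau, \eta)$.
\end{itemize}
Let $\cK(g)$ be the set of keys obtained from anchors of $g$ by zero or more applications of $\Next$. No anchor's address is a prefix of another's, so $\cK(g)$ contains at most one key at each address. An address is \emph{open} for $g$ if $\cK(g)$ contains a key at it.

\begin{definition}[Fork Trees]
The class $\FT$ consists of one concept $c_g$ for each key $g$, where
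\[c_g(x) = 1 \iff (x, 1) \in \cK(g).\]
\end{definition}

To evaluate $c_g(x)$, find the anchor whose address is a prefix of $\addr(x)$, if there is one, and apply $\Next$ along the rest of $\addr(x)$.

Fix a rational $\gamma \in (0, 1]$. To define $\FT_d$, take $G$ from Lemma~\ref{lem:minimax} and $\kappa = k = 2\lfloor d^{\gamma/2}/5 \rfloor$, ignoring the finitely many $d$ for which this is zero. An example occupies $k(4\kappa + 1) \le d^\gamma$ bits, and concepts disregard the remaining bits of their input. Every key has a canonical encoding of length $L = O(d^\gamma)$.

\begin{proposition} \label{prop:hard}
Assume that a hitting set generator exists. Let $T = T(d)$ be a polynomial, and let $B$ be a randomized online learner running in time $\poly(d, T)$ per round, possibly with polynomial advice. For infinitely many $d$, there are a concept in $\FT_d$ and a fixed sequence of $T$ examples on which $B$ makes at least $T/2 - 1$ expected mistakes. In particular, $\FT$ has no efficient no-regret learner.
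\end{proposition}

\begin{proof}
Every large even $\kappa$ arises from some $d = \poly(\kappa)$. Choose a polynomial $p(\kappa) \ge kT$ that exceeds the size of the distinguishers constructed below. That size will not depend on $p$ or $\mu$. Take $\kappa$ and $\mu$ from Lemma~\ref{lem:minimax}, with $\kappa$ large enough that $T \le 2^k$.

\medskip\noindent\emph{A random instance.} Choose a uniform line $\ell_\emptyset$, and independent seeds $w_v \sim \mu$ for all bit strings $v$ of length less than $k$. Writing $a_v$ for the slope of $\ell_v$, set
\[(\ell_{v0}, \ell_{v1}) = G(w_v), \qquad z_v = w_v - a_v, \qquad \tau_v = \ell_v(z_v).\]
For $u \in \bits^k$, let $x_u$ be the example whose $j$th block is $(z_v, u_j, \tau_v, u_j \cdot \ell_{v0})$, where $v = u_1 \cdots u_{j-1}$. The target is $c_g$ with $g = (\emptyset, \ell_\emptyset)$. By~\eqref{eq:next}, the label of $x_u$ is the first bit of $\ell_u$. The adversary presents $x_u$ for the first $T$ strings $u$ in lexicographic order.

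\medskip\noindent\emph{The learner's view.} Fix one of these strings $u$, and call its prefixes $v_0, \dots, v_k$ the \emph{path}. For $j < k$, let $\ell'_j$ be the line at the child of $v_j$ that is off the path. Put
\[Y = \big((z_{v_j}, \tau_{v_j}, \ell'_j)\big)_{0 \le j < k},\]
and let $W$ be the collection of seeds off the path. Then $W$ is independent of $(Y, \ell_u)$.

Together, $Y$ and $W$ determine all lines, shifts, and values off the path. In particular they determine the label of $x_{u'}$ for every $u' < u$. They also determine $x_{u'}$ itself for every $u' \le u$. Indeed, if $u'$ passes through $v_j$ and turns right there, then so does $u$, and the line displayed in that block is $\ell'_j$. Hence the prediction of $B$ on $x_u$ can be computed in polynomial time from $Y$ and at most $kT$ seeds of $W$.

\medskip\noindent\emph{Hybrids.} For $0 \le i \le k$, define a distribution $Z_i$ of $(Y, \ell_u)$ as follows. The first $i$ triples of $Y$ are uniform, and $\ell_{v_i}$ is an independent uniform line. The remaining triples and $\ell_u$ are generated from $\ell_{v_i}$ as above, with fresh seeds from $\mu$. Then $Z_0$ is the true distribution, and under $Z_k$ the prediction is correct with probability exactly $1/2$.

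For every fixed $w$, the map
\[(a, a') \mapsto \big(w - a,\ a(w - a) + a'\big)\]
is a bijection of $\F^2$. So in $Z_i$, for $i < k$, the pair $(z_{v_i}, \tau_{v_i})$ is uniform and independent of $w_{v_i}$. The line $\ell_{v_i}$ is used nowhere else. It follows that $Z_i$ and $Z_{i+1}$ result from applying one randomized procedure to the two lines at the children of $v_i$. Those lines are distributed as $G(\mu)$ in $Z_i$ and uniformly in $Z_{i+1}$.

Compose this procedure with the test of whether $B$ predicts correctly. By averaging, we can hardwire its coins and its $O(kT)$ other seeds without reducing its distinguishing advantage. The result is a circuit of size at most $p(\kappa)$, so the advantage is at most $1/p(\kappa)$.

Summing over $i$, the learner errs on $x_u$ with probability at least $1/2 - k/p(\kappa) \ge 1/2 - 1/T$. Summing over $u$ and fixing the worst instance proves the first claim. An efficient no-regret learner makes at most $T/4$ expected mistakes when $T$ is a large enough polynomial, which gives the second.
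\end{proof}

\begin{remark}
The separation also holds under the hypothesis of Theorem~\ref{thm:bun} when one-way functions are only assumed secure against algorithms without advice. Take $G$ to be a pseudorandom generator~\cite{HILL99} and $\mu$ to be uniform. If $B$ takes no advice, neither does the distinguisher, since it can sample $u$, $i$, and the seeds itself. The private learners below work for every polynomial-time $G$.
\end{remark}

\subsection{Recovering a Key from Two Examples}

Call a word \emph{valid} for $g = (q, \ell)$ if it is a prefix of $q$ or is the word of a key in $\cK(g)$. Every proper prefix of an anchor's word is a prefix of $q$, so prefixes of valid words are valid. Call a key \emph{subordinate} to $g$ if it lies in $\cK(g)$, or equals $(q', \bot)$ for a valid word $q'$.

\begin{lemma} \label{lem:structure}
Let $g = (q, \ell)$ be any key.
\begin{enumerate}
	\item[(a)] Two valid words with the same address are equal.
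	\item[(b)] If $q' \circ (z, 1, \tau, \eta)$ is valid, then $(q' \circ (z, 0, \tau, 0),\ \eta) \in \cK(g)$.
	\item[(c)] If $q' \circ (z, \sigma, \tau, \eta)$ and $q' \circ (z', \sigma', \tau', \eta')$ are valid and $z \ne z'$, then $(q', \ell') \in \cK(g)$, where $\ell'$ is the line through $(z, \tau)$ and $(z', \tau')$.
	\item[(d)] If $g'$ is subordinate to $g$, then $c_{g'}(x) = c_g(x)$ when $\addr(x)$ is open for $g'$, and $c_{g'}(x) = 0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There is at most one prefix of $q$, and at most one key of $\cK(g)$, at each address. A prefix of $q$ has an open address only if it is $q$ itself and $\ell \ne \bot$. In that case the key at that address is $g$.

(b) If the word is a prefix of $q$, the stated key is an anchor. Otherwise it is the word of a key in $\cK(g)$. That key is not an anchor, since the word of an anchor is $q$ or ends in a left turn. So it equals $\Next(g', (z, 1))$ for some $g' \in \cK(g)$, and the stated key is $\Next(g', (z, 0))$.

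(c) Suppose that $\addr(q')$ is not open. Then $q'$ is a prefix of $q$, and each valid one-block extension of $q'$ is a prefix of $q$ or the word of an anchor. All such extensions use the shift of the next block of $q$, contradicting $z \ne z'$. So by (a), $\cK(g)$ contains a key $(q', \ell')$. By (a) again, both extensions are words obtained from this key by $\Next$. Hence $\ell'(z) = \tau$ and $\ell'(z') = \tau'$.

(d) By (b), every anchor of $g'$ lies in $\cK(g)$, so $\cK(g') \subseteq \cK(g)$. The claim follows because $\cK(g)$ has at most one key at each address.
\end{proof}

\begin{lemma} \label{lem:list}
Any $M$ examples have at most $1 + M + \binom{M}{2}$ labelings by concepts in $\FT$, and the set of these labelings can be computed in polynomial time. In particular, $\FT$ has VC dimension at most $2$.
\end{lemma}

\begin{proof}
Form a list of candidate keys. Include the empty key, and the key $(x, 1)$ for each given example $x$. For each pair of examples that share a prefix $q'$ and then continue with different shifts, include the key $(q', \ell')$ obtained by interpolation as in Lemma~\ref{lem:structure}(c). We show that every $c_g$ agrees with some candidate on the given examples.

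Let $P$ be the set of given examples that $c_g$ labels $1$. If $P$ is empty, use the empty key. Otherwise let $x \in P$ have the largest address. If the address of some $x' \in P$ first differs from that of $x$ in a shift, choose $x'$ so that this happens as early as possible, and let $g'$ be the candidate for the pair $x, x'$. If there is no such $x'$, let $g' = (x, 1)$. By Lemma~\ref{lem:structure}(a) and (c), $g' \in \cK(g)$.

Consider any $x'' \in P$. Either its address extends that of $g'$, or it departs from the address of $x$ earlier. In the second case the first difference is a turn, by the choice of $g'$. There $x''$ turns left and $x$ turns right, by the choice of $x$. In both cases $\addr(x'')$ is open for $g'$. By Lemma~\ref{lem:structure}(d), $c_{g'}$ and $c_g$ agree on all the given examples.

Finally, three examples have at most $7$ labelings and so are not shattered.
\end{proof}

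The private learner will choose among a chain of keys determined by a leaf $y$. Write $y_{\le j}$ for the first $j$ steps of $y$. For a key $g$ and $0 \le r \le 2k+1$, define the \emph{piece} $g_{y,r}$ as follows.
\begin{itemize}
	\item For $r \le k$, it is $(q', \bot)$, where $q'$ is the valid word with address $y_{\le r}$.
	\item For $r > k$, it is the key of $\cK(g)$ with address $y_{\le 2k+1-r}$.
\end{itemize}
A piece need not exist. When it does, it is subordinate to $g$, and its open leaves form the following set $R(y, r)$, which does not depend on $g$.

Say that a leaf \emph{branches left at step $i$} if it begins with $y_{\le i-1}$ and then takes $(z, 0)$ where $y$ takes $(z, 1)$. For $r \le k$, the set $R(y, r)$ consists of the leaves that branch left in the first $r$ steps. For $r = 2k+1-j > k$, it consists of the leaves that branch left in the first $j$ steps or begin with $y_{\le j}$. Thus
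\[\emptyset = R(y, 0) \subseteq R(y, 1) \subseteq \dots \subseteq R(y, 2k+1) = \{\text{all leaves}\}.\]
Let $\rank_y(x)$ be the least $r$ with $\addr(x) \in R(y, r)$.

\begin{lemma} \label{lem:recover}
There is a polynomial-time algorithm $\Rec$ with the following property. If
\[c_g(x) = c_g(x') = 1, \qquad \addr(x) \le y \le \addr(x'), \qquad r \le \rank_y(x),\]
then $g_{y,r}$ exists and $\Rec(x, x', y, r) = g_{y,r}$.
\end{lemma}

\begin{proof}
If $g_{y,\rho}$ exists, then so does $g_{y,r}$ for every $r \le \rho$. It is obtained by applying $\Next$ along $y$ and, if $r \le k$, keeping only the first $r$ blocks. So it suffices to compute $g_{y, \rho}$ for some $\rho$ with $\addr(x) \in R(y, \rho)$.

Let $j$ be the number of initial steps shared by $\addr(x)$ and $\addr(x')$. The leaf $y$ shares these steps too, and by Lemma~\ref{lem:structure}(a) the examples share their first $j$ blocks. There are four cases.
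\begin{enumerate}
	\item If $j = k$, then $\addr(x) = y$ and $g_{y,k+1} = (x, 1)$. Take $\rho = k+1$.
	\item If the next shifts of $x$ and $x'$ differ, Lemma~\ref{lem:structure}(c) gives the key at $y_{\le j}$. Take $\rho = 2k+1-j$.
\end{enumerate}
Otherwise $x$ continues with a step $(z, 0)$ and $x'$ with $(z, 1)$, and $y$ takes one of these two steps.
\begin{enumerate}
	\item[3.] If $y$ takes $(z, 0)$, Lemma~\ref{lem:structure}(b) gives the key at $y_{\le j+1}$ from the first $j+1$ blocks of $x'$. Take $\rho = 2k - j$.
	\item[4.] If $y$ takes $(z, 1)$, the first $j+1$ blocks of $x'$ give $g_{y,j+1}$. Take $\rho = j+1$.
\end{enumerate}
In the first three cases $\addr(x)$ extends the address of the recovered key. In the fourth it branches left at step $j+1$. So $\addr(x) \in R(y, \rho)$ in every case. On inputs where this procedure does not apply, $\Rec$ returns the empty key.
\end{proof}

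\subsection{Differential Privacy Tools}

We use three standard facts. Under adaptive \emph{composition}, privacy parameters add. By \emph{group privacy}, an $(\eps, \delta)$-private algorithm satisfies the privacy inequality with parameters $(2\eps, (1 + e^\eps)\delta)$ for datasets that differ in two entries~\cite{DR14}. By \emph{subsampling}, running an $(\eps, \delta)$-private algorithm on $M$ of $n$ records, drawn at random without replacement, is $(\ln(1 + \frac{M}{n}(e^\eps - 1)), \delta)$-private~\cite{BBG18}.

An algorithm solves the \emph{interior point problem}~\cite{BNSV15} with sample size $t$ and failure probability $\beta$ if, given any $t$ elements of an ordered domain, it returns an element between their minimum and maximum with probability at least $1 - \beta$. When all $t$ inputs are equal, this means returning their common value.

\begin{theorem} \label{thm:ip}
Let $\eps \in (0,1)$ be a constant. The interior point problem on an integer interval of size at most $2^L$ has algorithms running in time $\poly(L, t)$ that are
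\begin{enumerate}
	\item $(\eps, 0)$-private, with $t = O(L + \log(1/\beta))$;
	\item $(\eps, \delta)$-private, with $t = \log^* L \cdot \polylog\left(\frac{\log^* L}{\beta\delta}\right)$.
\end{enumerate}
\end{theorem}

The first algorithm is the exponential mechanism~\cite{MT07}, implemented as in~\cite{Bun20}. The second is due to Cohen et al.~\cite{CLNSS23} and refines the efficient algorithm of Kaplan et al.~\cite{KLMNS20}.

From now on, $\IP$ denotes either algorithm with privacy $(1/5, \delta/6)$ and failure probability $\beta/16$, where $\delta = 0$ in the pure case. We write $t$ for its sample size. By shuffling its input, we may assume that its output distribution depends only on the input multiset.

Given a list $P$ of examples and a score function $\varphi$, sort $P$ by decreasing score, breaking ties lexicographically, and pad the end with dummy entries of minimum score. Let $\Slice_j(P, \varphi)$ be the multiset in positions $(j-1)t + 1, \dots, jt$. Inserting, deleting, or replacing one example shifts one contiguous part of the padded list by a single position. So it changes each slice in at most one element.

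\subsection{Privately Learning $\FT_d$}

We begin with an algorithm that has small error on realizable datasets. In its last step, keys are treated as $L$-bit integers. A string that encodes no key is read as the empty key, and $\Rec$ returns the empty key on dummy entries.

\begin{algorithm}[ht]
	\caption{Private Learner for Realizable Datasets}
	\label{alg:realizable}
	\begin{enumerate}
		\item Let $P$ be the list of positive examples. Replace each entry of $\Slice_5(P, \addr)$ by $0$ if it is a dummy and by $1$ otherwise, and run $\IP$ on these bits. If the result is $0$, output the empty key and stop.
		\item Let $U = \Slice_1(P, \addr)$. Run $\IP$ on the addresses in $\Slice_2(P, \addr)$ to get a leaf $y$.
		\item Let $P'$ consist of the $x \in P$ with $\addr(x) \le y$, and let $V = \Slice_1(P', \rank_y)$. Run $\IP$ on the ranks in $\Slice_2(P', \rank_y)$ to get $r$.
		\item Match the entries of $V$ to those of $U$ uniformly at random. Compute $\Rec(x, x', y, r)$ for each matched pair $x \in V$, $x' \in U$. Run $\IP$ on these $t$ keys and output the result.
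	\end{enumerate}
\end{algorithm}

\begin{lemma} \label{lem:realizable}
Algorithm~\ref{alg:realizable} runs in polynomial time and is $(1, \delta)$-private. If its input is labeled by a concept $c_g$, then with probability at least $1 - \beta/4$ it outputs a key subordinate to $g$ whose concept errs on at most $5t$ input examples.
\end{lemma}

\begin{proof}
The running time follows from Lemma~\ref{lem:recover} and Theorem~\ref{thm:ip}.

For privacy, consider neighboring datasets, and analyze each call to $\IP$ with the results of the earlier calls held fixed. In each of Steps 1--3, the input to $\IP$ changes in at most one entry. In Step 4, each of $U$ and $V$ changes in at most one entry. Index these multisets by $[t]$ so that unchanged entries keep their indices, and use the same random permutation in both executions. Then the inputs to $\IP$ differ in at most two entries, so Step 4 is $(2/5, \delta/2)$-private by group privacy. Composition gives $(1, \delta)$.

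For accuracy, suppose that all four calls succeed. If the algorithm stops in Step 1, then $|P| < 5t$, and the all-zero concept of the empty key makes fewer than $5t$ errors. Otherwise $|P| > 4t$.

After Step 2, every member of $U$ has address at least $y$, and at most $2t$ members of $P$ have address greater than $y$. Hence $|P'| > 2t$, and the slices in Steps 2 and 3 contain no dummies. After Step 3, every member of $V$ has rank at least $r$, and at most $2t$ members of $P'$ have rank greater than $r$.

Lemma~\ref{lem:recover} now applies to every matched pair. All $t$ keys in Step 4 equal $g_{y,r}$, so this is the output. By Lemma~\ref{lem:structure}(d), its concept is correct on every negative example and on every positive example of rank at most $r$. That leaves at most $4t$ errors.
\end{proof}

To handle arbitrary labels, we first relabel the data by a nearly optimal concept. This technique and its privacy argument are from~\cite{BNS15, ABMS20}. We include the argument for completeness.

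\begin{algorithm}[ht]
	\caption{Agnostic Private Learner for $\FT_d$}
	\label{alg:agnostic}
	\begin{enumerate}
		\item From the $n = \lceil 24M/\eps \rceil$ input records, draw a random subsample $S$ of size $M$ without replacement.
		\item List the distinct labelings of the examples in $S$ by concepts in $\FT_d$, using Lemma~\ref{lem:list}. Choose a labeling $f$ with probability proportional to $2^{-\mathrm{err}(f)}$, where $\mathrm{err}(f)$ is the number of its disagreements with the labels of $S$.
		\item Run Algorithm~\ref{alg:realizable} on $S$ relabeled by $f$, and output the concept of the resulting key.
	\end{enumerate}
\end{algorithm}

\begin{theorem} \label{thm:learner}
Let $\alpha, \beta \in (0, 1/2]$ and $\eps \in (0, 1]$. For a suitable $M$, Algorithm~\ref{alg:agnostic} is an $(\eps, \delta)$-private, proper, agnostic $(\alpha, \beta)$-learner for $\FT_d$. It runs in time $\poly(d, n)$ and uses
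\[n = O\left(\frac{t}{\alpha\eps} + \frac{\log(1/\beta)}{\alpha^2 \eps}\right) \text{ samples, where } \
t = \begin{cases}
O(d^\gamma + \log(1/\beta)) & \text{if } \delta = 0, \\[2pt]
\log^* d \cdot \polylog\left(\frac{\log^* d}{\beta\delta}\right) & \text{if } 0 < \delta < 1.
\end{cases}\]
For realizable distributions, $n = O((t + \log(1/\alpha\beta))/\alpha\eps)$ samples suffice.
\end{theorem}

\begin{proof}
Properness and the running time are immediate from Lemmas~\ref{lem:list} and~\ref{lem:realizable}.

\medskip\noindent\emph{Privacy.} Consider Steps 2 and 3 on subsamples $S, S'$ that differ in position $i$. Let $\pi$ be the restriction of $f$ to the other $M - 1$ positions. In both executions, $\pi$ ranges over the same set, namely all labelings of those examples by $\FT_d$.

Let $\omega(\pi) = 2^{-\mathrm{err}(\pi)}$, counting disagreements on the common positions. In either execution, $\pi$ has one or two extensions to position $i$, and their total weight lies in $[\omega(\pi)/2,\ 3\omega(\pi)/2]$. So the weight of $\pi$ and the normalizing constant each change by a factor of at most $3$. This gives $\Pr_S[\pi] \le 9\Pr_{S'}[\pi]$.

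Given $\pi$, the two relabeled datasets are neighbors, whichever extensions are chosen. By Lemma~\ref{lem:realizable}, every event $E$ satisfies
\[\Pr_S[E] \le \sum_\pi \Pr_S[\pi] \Big(e \Pr_{S'}[E \mid \pi] + \delta\Big) \le 9e \Pr_{S'}[E] + \delta.\]
Since $9e < 25$, subsampling reduces the first privacy parameter to at most $\ln(1 + 24M/n) \le \eps$.

\medskip\noindent\emph{Accuracy.} The subsample consists of $M$ independent draws from $\cD$. It has at most $(M+1)^2$ labelings. So except with probability $\beta/4$, the value $\mathrm{err}(f)$ exceeds the minimum by at most $\log_2(4(M+1)^2/\beta)$. Except with probability $\beta/4$, the output disagrees with $f$ in at most $5t$ positions. Its empirical loss then exceeds that of the best concept by at most
\[\Delta = \frac{5t + \log_2(4(M+1)^2/\beta)}{M}.\]
The class has VC dimension at most $2$. Choose $M = O(t/\alpha + \log(1/\beta)/\alpha^2)$ so that $\Delta \le \alpha/3$ and, except with probability $\beta/2$, all empirical losses are within $\alpha/3$ of the population losses. The output then has excess population loss at most $\alpha$.

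In the realizable case, $M = O((t + \log(1/\alpha\beta))/\alpha)$ gives empirical loss at most $\Delta \le \alpha/2$. Except with probability $\beta/2$, this implies population loss at most $\alpha$.
\end{proof}

Proposition~\ref{prop:hard} and Theorem~\ref{thm:learner} together prove Theorem~\ref{thm:main}.

\section{Comparison to~\cite{GHM19}}

The reduction of Gonen, Hazan, and Moran shows that no separation is possible with $O(\log d)$ pure-private samples. In this section we prove the analogous statement for approximate privacy, and then show that their bound is tight.

\subsection{A Reduction for Approximate Privacy}

The reduction of~\cite{GHM19} runs the private learner on a dummy dataset and waits for a good hypothesis. Under approximate privacy, a good hypothesis may never appear. We instead run the learner on examples collected during the online game, and show that too many mistakes would produce a private learner for thresholds on a large domain. Extracting thresholds from mistakes is familiar from online learning with a consistency oracle~\cite{AADDF23, KS24}. There the contradiction comes from the Littlestone dimension of the oracle's hypotheses. Here the hypotheses are arbitrary, and it comes from the following lower bound.

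\begin{theorem}[{\cite[Theorem 1]{ALMM19}}] \label{thm:almm}
There are constants $c_0, C_0 > 0$ such that the following holds. If the class of thresholds on $[N]$ has a possibly improper $(1/16, 1/16)$-PAC learner that uses $M \ge 2$ samples and is $(0.1,\ c_0/(M^2 \log M))$-private, then $\log^* N \le C_0 M$.
\end{theorem}

\begin{theorem} \label{thm:reduction}
There are constants $c_1, C_1 > 0$ such that the following holds. Let $\cC$ be a class over any domain. Let $A$ be a $(2^{-15}, 2^{-15})$-PAC learner for $\cC$ that uses $m \ge 2$ samples and is $(0.1,\ c_1/(m^2 \log m))$-private. Put $Q = \tow(\lceil C_1 m \rceil)$.

For every $\zeta \in (0,1)$ there is an online learner for $\cC$ that, against any adaptive adversary and over any number of rounds, makes at most $Q$ mistakes with probability at least $1 - \zeta$. In round $i$ it runs $A$ at most $Q \log(2i/\zeta)$ times on correctly labeled samples and evaluates the resulting hypotheses. Its remaining work is polynomial in this bound and the length of the examples.
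\end{theorem}

Fix the target $c \in \cC$ and set $N = \tow(\lceil 16 C_0 m \rceil + 1)$. Say that $h$ \emph{separates} a pair $(u, v)$ if $h(u) = 1$ and $h(v) = 0$. Given pairs $(u_0, v_0), (u_1, v_1), \dots$ separated by $c$, let $\cS_j$ be the set of all $m$-tuples of labeled examples drawn from $\{(u_i, 1), (v_i, 0) : i < j\}$.

\begin{lemma} \label{lem:ladder}
Let $(u_0, v_0), \dots, (u_N, v_N)$ be pairs separated by $c$. Then there are $j \in [N]$ and $S \in \cS_j$ such that $A(S)$ separates $(u_j, v_j)$ with probability greater than $2/3$.
\end{lemma}

\begin{proof}
Suppose not. We build a learner with $16m$ samples for the thresholds $j \mapsto \mathbb{I}[j \le \theta]$ on $[N]$.

Replace each positive example $j$ by a uniformly random one of $(u_j, 1)$ and $(v_j, 0)$. Replace each negative example by a uniformly random one of $(u_0, 1)$ and $(v_0, 0)$. Split the result into $16$ consecutive groups of size $m$, and run $A$ on each to obtain $h_1, \dots, h_{16}$. Output the hypothesis that labels $j$ positive exactly when all sixteen separate $(u_j, v_j)$.

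Each input record affects one record in one run, so this learner has the privacy parameters of $A$. For small enough $c_1$, these meet the requirement of Theorem~\ref{thm:almm} with $M = 16m$.

Fix a distribution on $[N]$ and a threshold $\theta$. If $j > \theta$, every group belongs to $\cS_j$. The runs use independent coins, so $j$ is labeled positive with probability at most $(2/3)^{16} < 2^{-9}$.

For the positive points, observe that each group is an i.i.d.\ sample from a distribution $\cD'$ labeled by $c$. Hence $\E[\loss_{\cD'}(h_s)] \le 2^{-14}$ for each $s$. The total mass of the $j \le \theta$ whose pairs $h_s$ fails to separate is at most $2\loss_{\cD'}(h_s)$. So the expected mass of false negatives is at most $16 \cdot 2 \cdot 2^{-14} = 2^{-9}$.

The expected loss is therefore at most $2^{-8}$. By Markov's inequality, we have a $(1/16, 1/16)$-PAC learner. Since $\log^* N > 16 C_0 m$, this contradicts Theorem~\ref{thm:almm}.
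\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The online learner runs in phases $j = 0, \dots, N$. At the start of phase $j$ it holds pairs $(u_0, v_0), \dots, (u_{j-1}, v_{j-1})$ and an empty table. Let $K = (2N)^m$, so that $|\cS_j| \le K$. In round $i$, on input $x$, it does the following.
\begin{enumerate}
	\item For each $S \in \cS_j$, run $A(S)$ with fresh coins $\lceil 18 \ln(2Ki^2/\zeta) \rceil$ times, and take the majority of the values of these hypotheses at $x$. The resulting vector of $|\cS_j|$ bits is the \emph{signature} of this round. In phase $0$ it is empty.
	\item If the signature is not in the table, predict $0$. Then store $x$ and its true label under that signature.
	\item Otherwise, predict the label stored under the signature. If this is a mistake, then $x$ and the stored point have opposite labels. Name the positive one $u_j$ and the negative one $v_j$, and end the phase.
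\end{enumerate}
If phase $N$ ends, the learner predicts $0$ from then on.

Call a signature bit \emph{faulty} if $A(S)$ takes that value at $x$ with probability less than $1/3$. The point $x$ is chosen before the coins of its round. By Hoeffding's inequality, each bit in round $i$ is faulty with probability at most $\zeta/(2Ki^2)$. So with probability at least $1 - \zeta$, no bit is ever faulty. Assume that this is the case.

Suppose that phase $j \ge 1$ ends, and let $S \in \cS_j$. The points $u_j$ and $v_j$ received the same bit for $S$. If this bit is $0$, then $A(S)$ labels $u_j$ positive with probability at most $2/3$. If it is $1$, then $A(S)$ labels $v_j$ negative with probability at most $2/3$. Either way, $A(S)$ separates $(u_j, v_j)$ with probability at most $2/3$. By Lemma~\ref{lem:ladder}, phase $N$ never ends.

Every mistake adds a table entry or ends a phase, so there are at most $(N+1)(2^K + 1)$ mistakes. For large enough $C_1$, this is at most $Q$, and the number of runs in round $i$ is at most $Q\log(2i/\zeta)$.
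\end{proof}

If $m \le c \log^* d$ for a small enough constant $c$, then $Q \le d$, which proves Theorem~\ref{thm:converse}. Taking $\zeta = 1/T$ gives an efficient no-regret learner. For a uniform private learner, $m$ and $Q$ are constants.

On the other side, apply Theorem~\ref{thm:learner} with $\eps = 0.1$, $\alpha = \beta = 2^{-15}$, and $\delta = (\log^* d)^{-3}$. The learner uses $m = \tilde{O}(\log^* d)$ samples and, for large $d$, meets the privacy requirement of Theorem~\ref{thm:reduction}. So if hitting set generators exist, the sample complexity at which the separation begins is $\tilde{\Theta}(\log^* d)$.

\subsection{Tightness for Pure Privacy}

The reduction of~\cite{GHM19} has overhead $2^{O(m)}$. A separation with $m$ barely above $\log d$ therefore calls for a quantitative hardness assumption. Call a polynomial-time function $J : \bits^\kappa \to \bits^{2\kappa}$ an \emph{exponentially secure pseudorandom generator} if there is $\xi > 0$ such that, for all large $\kappa$, circuits of size $2^{\xi\kappa}$ distinguish its output on a uniform seed from uniform with advantage at most $2^{-\xi\kappa}$.

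\begin{theorem} \label{thm:pure}
Assume that an exponentially secure pseudorandom generator exists. Let $m(d) = \omega(\log d)$ be computable in time $\poly(d)$. Then some class over $\bits^d$ has an efficient, proper, $(\eps, 0)$-private $(\alpha, \beta)$-PAC learner using $O((m(d) + \log(1/\alpha\beta))/\alpha\eps)$ samples, but has no efficient no-regret learner.
\end{theorem}

\begin{proof}
We use a deep tree but allow few right turns, so that keys are short. Set
\[D = \min\left\{\left\lfloor \sqrt{m(d)/\lceil \log d \rceil} \right\rfloor,\ \lceil \log d \rceil\right\}, \qquad \kappa = D\lceil \log d \rceil, \qquad k = \lfloor \sqrt{d} \rfloor.\]
Then $D \to \infty$, and examples fit in $d$ bits for large $d$. Write the generator as $J = (J_0, J_1)$ and let $G_\sigma(w) = (J_\sigma(w), 0)$, a line through the origin.

Call an address \emph{sparse} if all its shifts are zero and it has at most $D$ right turns. Call a key sparse if its address is sparse, all its values $\tau$ are zero, it has $\eta = 0$ at each left turn, and all lines appearing in it pass through the origin. Our class consists of the functions
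\[x \mapsto c_g(x) \cdot \mathbb{I}[\addr(x) \text{ is sparse}]\]
for sparse keys $g$. It has VC dimension at most $2$ by Lemma~\ref{lem:list}.

\medskip\noindent\emph{Private learning.} A sparse key is specified by its length, the positions of its right turns, and at most $D + 1$ slopes. This takes $L = O(D(\kappa + \log k)) = O(m(d))$ bits. Sparse leaves can be numbered consecutively in increasing order by $O(D \log k)$-bit integers, with both directions of the numbering computed from binomial coefficients. By~\eqref{eq:next}, if $g$ and $y$ are sparse, then so is every piece $g_{y,r}$ that exists.

Run Algorithm~\ref{alg:realizable} with the pure-private $\IP$ on these smaller domains. Omit from $P$ any example whose address is not sparse, and replace any non-sparse output of $\Rec$ by the empty key. These changes act on one record or one matched pair at a time, so the privacy proof of Lemma~\ref{lem:realizable} still applies. They have no effect on a realizable input when the calls to $\IP$ succeed, so the accuracy proof applies too, with $t = O(m(d) + \log(1/\beta))$. Subsampling and the VC bound give the stated sample complexity.

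\medskip\noindent\emph{Online hardness.} In the instance of Proposition~\ref{prop:hard}, let $\ell_\emptyset$ be a uniform line through the origin and set $w_v = a_v$. Then $z_v = \tau_v = 0$ for all $v$. Present the examples $x_u$, in order, for the first $T$ strings $u$ with at most $D$ ones. There are at least $(k/D)^D = d^{\omega(1)}$ such strings, which exceeds any polynomial $T$.

The learner's view when it predicts on $x_u$ is now computable from the sibling lines $\ell'_0, \dots, \ell'_{k-1}$ alone. Replace the $k$ outputs of $J$ along the path by uniform strings one at a time, starting at the root. At each replacement the seed is uniform and is used nowhere else. Since $2^{\xi\kappa} = d^{\omega(1)}$, each replacement changes the success probability of a polynomial-time learner by at most $2^{-\xi\kappa}$. After the last one, the label is uniform and independent of the view. So the learner makes at least $T(1/2 - k2^{-\xi\kappa}) \ge T/2 - 1$ expected mistakes for all large $d$.
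\end{proof}

\section{Conclusion}

If hitting set generators exist, then efficient private learning does not imply efficient online learning, even when the private learner is pure, proper, and agnostic. Under approximate privacy, the implication holds with $o(\log^* d)$ samples and fails with $\tilde{O}(\log^* d)$. We close with two questions.

\paragraph{The minimal assumption.} A separation by efficiently evaluable concepts requires that polynomial-size circuits be hard to learn online. Is this necessary condition also sufficient? Our construction tolerates seeds that cannot be sampled efficiently, but it relies on the generator's output being long enough to pay for the lines that protect each shift.

\paragraph{Agnostic online learning from few private samples.} Theorem~\ref{thm:reduction} produces a learner for realizable sequences. Does an efficient agnostic private learner with $o(\log^* d)$ samples at constant accuracy always yield a polynomial-time agnostic online learner with regret $\poly(d) \cdot T^{1-\nu}$?

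\appendix

\section{Pseudorandom Distributions from Hitting Sets} \label{app:minimax}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Let $H$ be a hitting set generator and let $\kappa = 2\lambda$. For $w, i \in \bits^\lambda$, parse $H(w)$ as a pair $(A, B)$ of elements of the field of order $2^{8\lambda}$. View $i$ as an element of this field by padding it with zeros, and define
\[G(w, i) = A \cdot i + B \in \bits^{4\kappa}.\]
Fix a polynomial $p$, without loss of generality taking positive integer values, and abbreviate $p(\kappa)$ to $p$. Suppose that $4p \le 2^\lambda$ and that no distribution $\mu$ has the required property at length $\kappa$. We construct a circuit of size $\poly(\lambda, p)$ that accepts at least half of $\bits^{16\lambda}$ and rejects every output of $H$. By Definition~\ref{def:hsg}, no such circuit exists for infinitely many $\lambda$, so this proves the lemma.

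Let $X$ be uniform on $\bits^{4\kappa}$. For every $\mu$, there is a test $C$, either a circuit of size $p$ or its negation, with $\E[C(X)] - \E[C(G(\mu))] \ge 1/p$. By the minimax theorem, some convex combination $f$ of such tests satisfies
\[\E[f(X)] - f(G(s)) \ge 1/p \qquad \text{for every } s \in \bits^\kappa.\]
By Hoeffding's inequality and a union bound, some average $\bar{f}$ of $O(\kappa p^2)$ tests is within $1/(8p)$ of $f$ on all $2^{4\kappa}$ inputs. Let $\theta = \E[\bar{f}(X)]$. Then $0 \le \bar{f}(G(s)) \le \theta - 3/(4p)$ for every $s$. Hence the set
\[\Gamma = \{x : \bar{f}(x) \ge \theta - 1/(2p)\}\]
avoids the range of $G$, and it is recognized by a circuit of size $\poly(\lambda, p)$. Since $\bar{f} \le 1$ and $\theta \ge 1/(2p)$, we have $\theta \le \Pr[X \in \Gamma] + \theta - 1/(2p)$. So $\Gamma$ has density at least $1/(2p)$.

Fix $4p$ distinct strings $i \in \bits^\lambda$, and consider the circuit that accepts $(A, B)$ if $A \cdot i + B \in \Gamma$ for at least one of them. It rejects every output of $H$. For uniform $(A, B)$, the points $A \cdot i + B$ are uniform and pairwise independent. The number of them in $\Gamma$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, the circuit accepts with probability at least $1/2$.
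\end{proof}

\end{document}
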